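# Nonlinear Recursive Feature Machines provably recover sparse and low-rank polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse recovery algorithms escape the curse of dimensionality in a strong sense: from one small sample, they converge to the ground truth itself. Radhakrishnan, Belkin and Drusvyatskiy showed that a Recursive Feature Machine (RFM) with linear predictors is such an algorithm, and suggested viewing general RFMs as its nonlinear extension. We prove that exact recovery survives this extension. For Gaussian inputs in $\mathbb R^d$, a diagonal kernel RFM recovers every multilinear polynomial in a bounded number of variables from $\log d\cdot(\log\log d)^{O(1)}$ examples. It starts from a multiple of the identity, reuses one sample throughout, has no ridge or smoothing term, and converges linearly. The best previous guarantee for a method of this kind needs $d^{k-1+\delta}$ fresh examples per iteration to approximate a monomial of degree $k$. We also show that RFM with a polynomial kernel and a thresholding update exactly recovers almost every polynomial of bounded rank and degree from $d(\log d)^{O(1)}$ examples, even if the polynomial has no low-degree component. In both results the features are first detected by the part of the predictor that merely memorizes the data.

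## 1 Introduction

How can a learning algorithm find the few directions that matter before it is able to predict anything? Recursive Feature Machines [2] offer a simple candidate answer. Given a kernel $k$, data $(x^{(i)},y_i)_{i\le n}$ and a filter $M_0$, RFM repeats two steps:

$$
\begin{aligned}
&\textit{Step 1:}\quad f_t=\text{the minimum norm interpolant for the kernel } k(M_tx,M_tz);\\
&\textit{Step 2:}\quad M_{t+1}=\phi(\mathrm{AGOP}(f_t)),\qquad \mathrm{AGOP}(f):=\frac1n\sum_{i=1}^n\nabla f(x^{(i)})\nabla f(x^{(i)})^\top .
\end{aligned}
$$

Here $\phi$ acts on the eigenvalues of the average gradient outer product (AGOP).

The work [1] identified the linear case, lin-RFM, with Iteratively Reweighted Least Squares (IRLS). Lin-RFM therefore inherits exact recovery guarantees for sparse vectors and low-rank matrices [3, 4]. The authors of [1] concluded that RFMs can be regarded as nonlinear versions of IRLS. We ask whether this holds at the level of guarantees: does a nonlinear RFM recover a nonlinear target exactly, with the sample size of compressed sensing?

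There is a natural reason for doubt. The monomial $x_1\cdots x_k$ is uncorrelated with every polynomial of lower degree; it has *leap* $k$ in the terminology of [8]. With far fewer than $d^k$ examples, the first kernel fit has no predictive power [9], so its gradients appear to be useless.

However, AGOP evaluates gradients at the training points. A predictor that memorizes its data with an inner-product kernel has gradient roughly proportional to $y_ix^{(i)}$ at $x^{(i)}$. Its AGOP therefore estimates $\mathbb E[y^2xx^\top]$. For a multilinear polynomial $f$ of Gaussian inputs,

$$\mathbb E[f^2x_a^2]=\mathbb E f^2+2\,\mathbb E(\partial_af)^2. \tag{1}$$

Thus memorization gives every relevant coordinate an advantage, whatever the degree of $f$. The difficulty is to show that the iteration compounds this advantage on reused data, and then passes from memorizing to fitting without locking onto spurious coordinates. Our contributions are as follows.

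1. **(Exact recovery of sparse polynomials)** We run diagonal RFM with a product kernel and $\phi(s)\propto s^{1/4}$, the power for which lin-RFM corresponds to $\ell_1$ minimization. Theorem 1 shows that it converges linearly to the ground truth from a single sample of size $\log d\cdot(\log\log d)^{O(1)}$. The smoothing parameter of [1] is set to zero. To our knowledge, this is the first global exact recovery theorem for a nonlinear RFM.

2. **(Exact recovery of low-rank polynomials)** We run full-matrix RFM with a polynomial kernel and a thresholding function $\phi$. Theorem 2 gives doubly exponential convergence from $d(\log d)^{O(1)}$ examples under an explicit generic condition. Here the rank is known, and the first $O(\log\log d)$ iterations use separate batches.

**Paper outline.** Section 1.1 reviews related work. Sections 2 and 3 treat sparse and low-rank polynomials, and Section 4 concludes. The appendices contain the remaining proofs.

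### 1.1 Related work on RFM and polynomial recovery

**Theory of RFM.** Linear RFM is analyzed in [1, 7]. The closest work to ours is [5], which introduces a variant of diagonal RFM with a safeguard parameter and a second reweighting statistic. For sparse targets of leap $k$, it reaches error $o(1)$ using $d^{k-1+\delta}$ fresh examples per iteration. The work [6] shows that one AGOP computation recovers a hidden subspace from $d^{k+\delta}$ examples, provided the components of degree at most $k$ involve every relevant direction. These guarantees are stated for the hypercube, where $x_a^2=1$ and the gain in (1) is absent. Our improvement uses the Gaussian inputs.

**Learning with transformed labels.** Purpose-built algorithms are known to evade the leap. Correlation with squared labels is used to learn sparse polynomials in [10] and to screen for interactions in [11]. The work [12] learns low-rank polynomials from nearly linearly many examples by a filtered spectral method followed by local refinement. The proof of Theorem 2 has the same two-stage shape. Reusing data has a similar effect in neural networks [13, 14]. Our contribution is to show that RFM, which is never given a transformed label, attains such rates and converges to the exact solution.

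**Interpolation in high dimensions.** The decomposition of an interpolant into a simple part and a spiky part comes from the study of benign overfitting [9, 15]. There the spiky part is shown to be harmless. Here it drives feature learning.

## 2 Diagonal RFM and recovery of sparse polynomials

### 2.1 Problem setup

Throughout, the inputs $x^{(i)}\sim\mathcal N(0,I_d)$ are independent and $y_i=f^\sharp(x^{(i)})$. The data matrix $X\in\mathbb R^{n\times d}$ has columns $X_a$, and $f(X)\in\mathbb R^n$ lists the values of $f$ on the sample. We write $\mathbb E_n$ for the sample average and put $\|f\|^2=\mathbb Ef^2$ and $\|f\|_n^2=\mathbb E_nf^2$. The Euclidean norm is $|\cdot|$ and the entrywise product is $\circ$.

For $T\subseteq[d]$ let $x_T=\prod_{a\in T}x_a$, and define $g_T$, $X_{iT}$ and $X_T$ in the same way. A multilinear polynomial is a sum $f=\sum_Tf_Tx_T$, and $\|f\|^2=\sum_Tf_T^2$.

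In this section $f^\sharp$ is multilinear and depends on an unknown set $S$ of $s$ coordinates. We assume

$$\|f^\sharp\|=1,\qquad I_a:=\|\partial_af^\sharp\|^2\ge\iota\quad\text{for all }a\in S. \tag{2}$$

After scaling, every nonconstant multilinear polynomial satisfies (2) for some $\iota\in(0,1]$. We put $N=[d]\setminus S$.

### 2.2 The algorithm

We use the all-subsets kernel $k(x,z)=\prod_a(1+x_az_a)$ [16]. As in the treatment of sparse regression in [1], the filter and the AGOP are diagonal. Writing $M^2=\mathrm{diag}(g)$, the filtered kernel and its norm are

$$k_g(x,z)=\prod_{a=1}^d(1+g_ax_az_a),\qquad \|f\|_g^2=\sum_T\frac{f_T^2}{g_T}.$$

Monomials with $g_T=0$ are omitted. We take $\phi(s)\propto s^{1/4}$ and fix the bandwidth by normalizing the trace of $M^2$.

> **Algorithm 1 (Diagonal RFM).** Fix $B>0$ and let $g^{(0)}_a=B/d$. For $t\ge0$ repeat:
>
> *Step 1 (Kernel regression):* $f_t=\arg\min\{\|f\|_{g^{(t)}}: f(X)=y\}$.
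>
> *Step 2 (AGOP update):* $g^{(t+1)}_a=B\,\|\partial_af_t\|_n\big/\sum_c\|\partial_cf_t\|_n$.

For $n\le d$, an iteration costs $O(n^2d)$ operations. If only monomials of degree one are allowed, Algorithm 1 is exactly lin-RFM with $\alpha=\frac14$ and $\epsilon=0$.

### 2.3 Exact recovery

**Theorem 1.** *For every $s$ and $\iota$ there is a constant $C$ with the following property. Suppose that $\log d\le n\le d^{1/20}$ and*

$$(\log n)^C\le ne^{-B}\le (n/\log d)^{1/8}. \tag{3}$$

*Fix $S$ with $|S|=s$. With probability tending to one as $d\to\infty$, simultaneously for all $f^\sharp$ satisfying (2), the iterates of Algorithm 1 obey*

$$\|f_t-f^\sharp\|\le\Big(\frac{\log d}{n}\Big)^{(t-C\log d)/4}\qquad\text{for all }t\ge C\log d .$$

**Remarks.** Condition (3) holds for $n=\lceil\log d\,(\log\log d)^{9C}\rceil$ and $B=\log n-C\log\log n$. It also holds for large $d$ with the universal choice $B=0.9\log n$ whenever $n\ge(\log d)^5$. In that case the algorithm needs no knowledge of $s$, $\iota$ or the degree. The upper bound on $n$ can always be met by discarding examples.

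The trajectory has two phases. In the first, the irrelevant coordinates hold almost all of the weight and memorize the residual, while every relevant weight grows geometrically. In the second, the relevant weights are large enough to fit $f^\sharp$, and the total irrelevant weight contracts. We now describe one step of each phase.

**Conventions.** Put

$$\Lambda=ne^{-B},\qquad \eta=\sqrt{\log d/n},\qquad t_*=\lceil 4\iota^{-1}\log d\rceil .$$

By (3), $\Lambda\to\infty$, $\eta\le\Lambda^{-4}$ and $\frac78\log n\le B\le\log n$. We write $u\lesssim v$ or $u=\tilde O(v)$ if $|u|\le C'(\log n)^{C'}v$, where $C'$ depends on $s,\iota$ but not on $C$. Only finitely many such factors occur, and we choose $C$ so large that each is at most $\Lambda^{1/4}$. All error terms are uniform in the iteration and in $f^\sharp$.

The only randomness we need is contained in two lemmas, proved in Appendix A.

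**Lemma 1.** *With probability $1-o(1)$ the following hold.*

*(a) $|X_{ia}|\le2\sqrt{\log n}$ for $a\in S$. Also $X_{ia}^2\le4\log d$ and $|X_a|^2\le2n$ for all $a$.*

*(b) Let $\psi=\prod_{a\in S}x_a^{k_a}(1+g_ax_a^2)^{-l_a}$ with $k_a,l_a\in\{0,\dots,4\}$ and $g_a\in[0,B]$. For all such $\psi$ and all $c\in N$,*

$$|\mathbb E_n\psi-\mathbb E\psi|+|\mathbb E_n[\psi x_c]|+|\mathbb E_n[\psi(x_c^2-1)]|\lesssim\eta .$$

In particular, $\|q\|_n=(1+o(1))\|q\|$ for multilinear $q$ in the variables $S$.

The second lemma controls the reuse of data. Over $\log d$ iterations the irrelevant weights may become far from uniform. We will see that they remain a slowly varying function of the columns $X_a$, and this keeps their covariance nearly isotropic.

Let $\chi(r)$ be the point of $[1-\Lambda^{-1},1+\Lambda^{-1}]$ nearest to $r$. Call $\pi:\mathbb R^n\to(0,\infty)$ *admissible* if

$$\pi(z)=\prod_{k=1}^t\chi(|Q_kz|),\qquad 0\le t\le t_*+1,\qquad Q_k\in\mathbb R^{n\times n},\quad \|Q_k\|_{\rm op}^2\le\Lambda^3/n .$$

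For $a\in N$ put $\pi_a=\pi(X_a)/\sum_{c\in N}\pi(X_c)$.

**Lemma 2.** *With probability $1-o(1)$, for all admissible $\pi$ and all unit vectors $v$,*

$$\max_a\pi_a\le d^{-1+o(1)},\qquad \Big|\sum_{a\in N}\pi_a\langle v,X_a\rangle^2-1\Big|\le\Lambda^{-4},\qquad \sum_{a\in N}\pi_a\langle v,X_a\rangle^{16}=O(1).$$

From now on we work on the events of both lemmas.

Consider one iteration, with weights $g$ summing to $B$ and interpolant $f=\sum_j\beta_jk_g(\cdot,x^{(j)})$. Let $h=\sum_{T\subseteq S}f_Tx_T$ be the part of $f$ that uses only relevant variables. Define

$$\rho=f^\sharp-h,\qquad D_a=\|\partial_af\|_n,\qquad b=\sum_{a\in N}g_a,\qquad P=\sum_{a\in N}g_aX_aX_a^\top,\qquad \bar p=\max_iP_{ii}.$$

The next weights are denoted by $g^+$. Call $g$ *regular* if, for some admissible $\pi$, we have $|g_a/(b\pi_a)-1|\le d^{-1/3}$ for all $a\in N$. By Lemma 2, regular weights satisfy

$$\|P-bI\|_{\rm op}\le2B\Lambda^{-4}. \tag{4}$$

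The next two propositions are proved in Appendix B.

**Proposition 1 (Memorization step).** *Suppose that $g$ is regular and $0<g_a\le4/\sqrt\iota$ for $a\in S$. Let $w=\prod_{a\in S}(1+g_ax_a^2)^{-1}$. For $T\subseteq S$ and $a\in S$ define*

$$\lambda_T=ne^{-b}g_T\,\mathbb E[wx_T^2],\qquad F_a=\sum_{T\ni a}\lambda_T\rho_Tx_{T\setminus a}+\rho\,\frac{g_ax_a}{1+g_ax_a^2}.$$

*Then $\rho\ne0$, and:*

*(i) $(1+\lambda_T)\rho_T=f^\sharp_T+o(1)$ for $T\subseteq S$. In particular, $\|\rho\|\le1+o(1)$.*

*(ii) $D_a=\|F_a\|+o(g_a)$ for $a\in S$.*

*(iii) There is a matrix $Q$ with $\|Q\|_{\rm op}^2\le\Lambda^3/n$ such that, for all $c\in N$,*

$$D_c=g_c\|\rho\|\,\chi(|QX_c|)\,(1+O(d^{-1/2})).$$

The first term of $F_a$ comes from the fitted part $h$. The second comes from memorizing the residual $\rho$.

**Proposition 2 (Fitting step).** *Suppose that $g_a\ge\sqrt\iota/3$ for $a\in S$ and $\|P\|_{\rm op}e^{\bar p}\le n$. Let*

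$$H_j=\sum_{|T\cap N|=j}g_TX_TX_T^\top,\qquad H=\sum_{j\ge1}H_j .$$

*Let $\zeta\ge0$ be the least number such that $q(X)^\top Hq(X)\le\zeta^2n^2\|q\|^2$ for all multilinear $q$ in the variables $S$. Then:*

*(i) $\|H_j\|_{\rm op}\lesssim\|P\|_{\rm op}\bar p^{\,j-1}/j!$ uniformly in $j\ge1$. Hence $\zeta^2\lesssim\|P\|_{\rm op}e^{\bar p}/n$.*

*(ii) $\sum_{a\in N}D_a^2/g_a\lesssim\zeta^2$, and $D_a=\|\partial_af^\sharp\|_n+\tilde O(\zeta)$ for $a\in S$.*

*(iii) If $b\le1$, then $\|f-f^\sharp\|\lesssim\zeta^2+\zeta\sqrt b$.*

Coordinates with $g_a=0$ have $D_a=0$ and are left out of the sum in (ii).

**Proof of Theorem 1.**

*Step 1: every relevant weight grows.* Suppose that Proposition 1 applies, and fix $a\in S$. For $z\sim\mathcal N(0,1)$ put

$$\omega=\frac{g_az^2}{1+g_az^2},\qquad \kappa_j=\mathbb E\frac{z^j}{(1+g_az^2)^2}.$$

Separating the parts of $F_a$ that are even and odd in $x_a$ gives

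$$\|F_a\|^2=\sum_{T\ni a}\rho_T^2\,\mathbb E(\lambda_T+\omega)^2+g_a^2\kappa_2\sum_{T\not\ni a}\rho_T^2 . \tag{5}$$

We have $(1+\lambda_T)\omega\le\lambda_T+\omega\le1+\lambda_T$, as well as $\mathbb E\omega^2=g_a^2\kappa_4$ and $g_a^2\kappa_2\le g_a/4$. By Proposition 1(i),

$$\sum_{T\ni a}\rho_T^2\le\sum_{T\ni a}(1+\lambda_T)^2\rho_T^2=I_a+o(1).$$

Substituting into (5) yields

$$\|F_a\|^2\ge g_a^2\big[\kappa_2\|\rho\|^2+(\kappa_4-\kappa_2)I_a-o(1)\big] \tag{6}$$

and

$$(\iota-o(1))\,\mathbb E\omega^2\le\|F_a\|^2\le1+\tfrac14g_a\|\rho\|^2+o(1). \tag{7}$$

Inequality (6) is the counterpart of (1) along the trajectory. It holds however much of $f^\sharp$ has already been fitted. As $g_a\to0$, we have $\kappa_2\to1$ and $\kappa_4\to3$. Hence there is a constant $g_*\in(0,1)$, depending only on $\iota$, such that for large $d$

$$\|F_a\|^2\ge g_a^2(\|\rho\|^2+\iota)\qquad\text{whenever }g_a\le g_*. \tag{8}$$

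By Proposition 1 and (7), the normalizing sum in the update is

$$\sum_cD_c=O(1)+(1+o(1))B\|\rho\|. \tag{9}$$

Assume now that $\|\rho\|\ge\sqrt\iota/2$. Then (9) gives $g_a^+=(1+o(1))D_a/\|\rho\|$, with three consequences.

- By (7), $(g_a^+)^2\le(1+o(1))(4/\iota+1/\sqrt\iota)$. So $g_a^+\le4/\sqrt\iota$.
- If $g_a\le g_*$, then (8) gives $g_a^+\ge(\sqrt{1+\iota}-o(1))g_a\ge(1+\iota/3)g_a$.
- If $g_a>g_*$, then $g_a^+\ge c_*$ for a constant $c_*\in(0,g_*]$. This follows from (7), because $\omega$ increases with $g_a$.

The initial weights satisfy the hypotheses of Proposition 1. If the proposition applies at all times before $t\le t_*+1$, part (iii) shows that $g_c^{(t)}$ is proportional on $N$ to $\pi(X_c)(1+O(td^{-1/2}))$ for an admissible $\pi$. So $g^{(t)}$ is regular. By induction, Proposition 1 applies at each time $t\le t_*$ such that $\|\rho\|\ge\sqrt\iota/2$ at all earlier times.

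Suppose that this bound on $\|\rho\|$ holds at all times before $t_*$. Since $(1+\iota/3)^{t_*}\ge d$, every relevant weight is at least $c_*$ at time $t_*$. Then every $\lambda_T$ is at least a constant times $\Lambda$, and Proposition 1(i) gives $\|\rho\|=o(1)$. Thus there is a first time $t_0\le t_*$ at which $\|\rho\|<\sqrt\iota/2$.

At time $t_0$, formula (5) and the relation $\lambda_T\rho_T=f_T^\sharp-\rho_T+o(1)$ give

$$D_a\ge\sqrt{I_a}-\|\rho\|-o(1)\ge\sqrt\iota/3\qquad(a\in S).$$

By (9), $\sum_cD_c\le B$. Therefore at time $t_1=t_0+1$ the weights are regular and $g_a\ge\sqrt\iota/3$ on $S$.

*Step 2: three more iterations give $b\le1/n$.* Define

$$m_k(g)=\sup_{|v|=1}\sum_{a\in N}g_a(1+|\langle v,X_a\rangle|)^k .$$

Then $m_0=b$, the sequence $m_k$ is nondecreasing in $k$, and $\bar p\le\|P\|_{\rm op}\le m_2$.

Suppose that Proposition 2 applies and $\zeta\lesssim\Lambda^{-1/2}$. Part (ii) gives $D_a=\sqrt{I_a}+o(1)$ on $S$. By Cauchy–Schwarz it also gives $\sum_{a\in N}D_a=o(1)$. So the normalizing sum lies between two positive constants. Since $B\to\infty$, the bound $g_a^+\ge\sqrt\iota/3$ persists on $S$. On $N$ we have $g_a^+\lesssim D_a$, and Cauchy–Schwarz gives

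$$m_k(g^+)\lesssim\zeta\,m_{2k}(g)^{1/2}. \tag{10}$$

At time $t_1$, Lemma 2 and (4) give $m_{16}\lesssim1$ and $\bar p\le B+1$. Hence $\|P\|_{\rm op}e^{\bar p}\lesssim n/\Lambda$. Proposition 2 applies with $\zeta\lesssim\Lambda^{-1/2}$, and so

$$m_8(g^{(t_1+1)})\lesssim\Lambda^{-1/2}.$$

Whenever $m_2\le1$, Proposition 2 applies with $\zeta^2\lesssim m_2/n$. Two further uses of (10) give

$$m_4(g^{(t_1+2)})\lesssim\Lambda^{-1/2}n^{-1/2},\qquad m_2(g^{(t_1+3)})\lesssim\Lambda^{-1/2}n^{-1}.$$

Thus $b\le1/n$ at time $t_1+3$.

*Step 3: linear convergence.* Suppose that $b\le1/n$ and $g_a\ge\sqrt\iota/3$ on $S$. Lemma 1(a) gives $\|P\|_{\rm op}\le2nb\le2$ and $\bar p\le4b\log d\le4\eta^2$. So Proposition 2 applies, and

$$\sum_{j\ge2}\|H_j\|_{\rm op}\lesssim nb\eta^2 .$$

For the remaining term, Lemma 1(b) gives

$$q(X)^\top H_1q(X)=n^2\sum_{c\in N}\sum_{T\subseteq S}g_cg_T\,\big(\mathbb E_n[qx_Tx_c]\big)^2\lesssim n^2b\eta^2\|q\|^2 .$$

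Hence $\zeta^2\lesssim b\eta^2$. By (10) with $k=0$ and Proposition 2(iii), both $b^+$ and $\|f-f^\sharp\|$ are $\tilde O(\eta b)$. Both are therefore at most $\sqrt\eta\,b$.

The hypotheses of this step are preserved, so $\|f_t-f^\sharp\|\le\eta^{(t-t_1-3)/2}$ for all $t\ge t_1+3$. Since $t_1+3\le t_*+4\le C\log d$, the proof is complete. ∎

## 3 Full-matrix RFM and recovery of low-rank polynomials

We now remove the preferred basis. Let $f^\sharp(x)=F(U^\top x)$, where $U\in\mathbb R^{d\times r}$ has orthonormal columns. The polynomial $F$ is fixed, has degree at most $p$, and satisfies $\mathbb EF^2=1$. Since $p$ is only an upper bound, we may assume $p\ge5$. Define

$$\Sigma_F=\mathbb E\big[F(u)^2(uu^\top-I_r)\big],\qquad u\sim\mathcal N(0,I_r).$$

We write $\Pi_V$ for the orthogonal projection onto a subspace $V$, and identify $U$ with its column space.

> **Algorithm 2 (Thresholded RFM).** Let $J=\lceil\log_2(8\log_2d)\rceil$. Take independent batches of size $n$, numbered $0,\dots,J$. Let $M_0=I$ and $\epsilon_t=d^{-p2^t}$. For $t\ge0$, using batch $\min(t,J)$, repeat:
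>
> *Step 1 (Kernel regression):* let $f_t$ be the minimum norm interpolant for the kernel $(1+\langle M_tx,M_tz\rangle)^p$.
>
> *Step 2 (AGOP update):* let $V_{t+1}$ be spanned by the eigenvectors of $\mathrm{AGOP}(f_t)$ for the $r$ eigenvalues farthest from the median eigenvalue. Set $M_{t+1}=\Pi_{V_{t+1}}+\epsilon_{t+1}(I-\Pi_{V_{t+1}})$.

**Theorem 2.** *Suppose that $\Sigma_F$ is invertible. There is $C=C(F,p)$ such that, if $d(\log d)^C\le n\le d^{5/4}$, then for each $U$, with probability tending to one as $d\to\infty$,*

$$\|f_t-f^\sharp\|\le2^{-2^t}\qquad\text{for all }t\ge1 .$$

**Remarks.** Gaussian integration by parts gives $\Sigma_F=2\,\mathbb E[\nabla F\nabla F^\top+F\nabla^2F]$. If $F$ is a combination of Hermite polynomials of a single degree, the second term vanishes. The hypothesis then says only that $F$ depends on all $r$ directions. This covers the standard hard examples $\mathrm{He}_k(u_1)/\sqrt{k!}$ and $u_1\cdots u_k$.

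Moreover, $\det\Sigma_F$ is a polynomial in the coefficients of $F$, and it is nonzero at $\sum_a\mathrm{He}_p(u_a)$. So for each $k\le p$, the hypothesis holds for almost every $F$ whose Hermite components have degrees in $[k,p]$.

In this section and Appendix C, $\lesssim$ and $\tilde O$ hide constants and powers of $\log d$ that depend only on $F$ and $p$. We use the following consequence of the matrix Bernstein inequality [17, Section 5.6]. If $v_i\in\mathbb R^D$ are i.i.d., $|v_i|^2\le R$ and $\|\mathbb Evv^\top\|_{\rm op}=O(1)$, then with probability $1-\gamma$,

$$\Big\|\frac1n\sum_iv_iv_i^\top-\mathbb Evv^\top\Big\|_{\rm op}=O\bigg(\sqrt{\frac{R\log(2D/\gamma)}n}+\frac{R\log(2D/\gamma)}n\bigg). \tag{11}$$

We apply it with $R\lesssim d$, after truncating on an event of probability $1-d^{-10}$. By Cauchy–Schwarz, this truncation has a negligible effect on the expectation.

The first iterate only memorizes its batch. Its AGOP nevertheless reveals the subspace.

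**Proposition 3.** *With probability $1-o(1)$,*

$$\mathrm{AGOP}(f_0)=\frac{p^2}{d^2}\big(I+U\Sigma_FU^\top+E\big),\qquad \|E\|_{\rm op}\lesssim\sqrt{d/n}.$$

**Proof.** With probability $1-o(1)$ we have $|y_i|\lesssim1$, $\|X\|_{\rm op}\le2\sqrt n$, and $\langle x^{(i)},x^{(j)}\rangle=d\,\mathbf 1_{i=j}+\tilde O(\sqrt d)$ for all $i,j$.

Let $K_k$ have entries $(1+\langle x^{(i)},x^{(j)}\rangle)^k$. For $k\in\{p-1,p\}$, the absolute row sums of the symmetric matrix $d^{-k}K_k-I$ are $\tilde O(d^{-1/2}+nd^{-k/2})=\tilde O(d^{-1/2})$. So the coefficients $\beta=K_p^{-1}y$ satisfy $\beta_i=d^{-p}(y_i+\tilde O(d^{-1/2}))$. The matrix with rows $\nabla f_0(x^{(i)})$ is

$$Z=pK_{p-1}\,\mathrm{diag}(\beta)X=\frac pd\big(\mathrm{diag}(y)+E'\big)X,\qquad\|E'\|_{\rm op}\lesssim d^{-1/2}.$$

Finally, $\mathrm{AGOP}(f_0)=Z^\top Z/n$ and $\mathbb E[y^2xx^\top]=I+U\Sigma_FU^\top$. Apply (11) to $v_i=y_ix^{(i)}$. ∎

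To leading order, $Z$ is the first lin-RFM iterate for an $n\times d$ matrix with one measurement per row, namely $\langle Z_i,x^{(i)}\rangle=py_i$. In this sense the nonlinear method begins by applying the algorithm of [1] to its own matrix of gradients. Appendix C proves Theorem 2 by showing that each later iteration roughly squares the subspace error.

## 4 Summary and broader perspectives

**Summary.** The correspondence between RFM and IRLS found in [1] extends to recovery guarantees for nonlinear models. Up to lower-order factors, RFM recovers sparse multilinear polynomials from $\log d$ examples and generic low-rank polynomials from $d$ examples. These are the rates familiar from sparse vectors and low-rank matrices, and the degree does not enter the exponent of $d$.

Our results assume Gaussian inputs, noiseless labels, and bounded sparsity or rank. We do not know whether Theorem 2 holds with a single batch and a power function $\phi$. The conjecture of [1] on unsmoothed matrix completion is a separate question, which we do not address.

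**Broader perspectives on memorization and feature learning.** AGOP is usually motivated as an estimate of the gradient covariance of the target, which presumes a predictor that already generalizes. Here the order is reversed. The predictor first memorizes, its gradients at the memorized points identify the features, and only then does it generalize. Since AGOP empirically tracks the weights of trained networks [2], it is natural to ask whether neural networks benefit from memorization in the same way.

## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Part (a) follows from Gaussian tail bounds, the estimate $\mathbb P(|X_a|^2>2n)\le e^{-n/8}$, and a union bound. Note that $n/\log d\to\infty$.

For (b), truncate $\psi$ to the cube $|x_a|\le2\sqrt{\log n}$, $a\in S$. This changes its mean by $O(1/n)$. On the cube, $\psi$ and its derivatives in $g$ are $\tilde O(1)$. It therefore suffices to treat $g$ in a grid of mesh $1/n$, which has $n^{O(s)}$ points.

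For each grid point, bound the first term by Hoeffding's inequality. Bound the other two by Bernstein's inequality, conditionally on the relevant columns. Deviations of size $\tilde O(\eta)$ have probability at most $d^{-A}$, for any prescribed constant $A$. A union bound over the grid and $c\in N$ finishes the proof. ∎

**Proof of Lemma 2.** Since $t_*/\Lambda=o(\log d)$, every admissible $\pi$ takes values in $[d^{-o(1)},d^{o(1)}]$. This proves the first claim.

Let $\nu$ be the probability measure with density proportional to $\pi$ with respect to $\mathcal N(0,I_n)$. The function $\pi$ is Lipschitz. Almost everywhere,

$$\nabla\log\pi(z)=\sum_kc_k(z)Q_k^\top Q_kz,\qquad 0\le c_k\le2 .$$

For even $j\ge2$, Gaussian integration by parts gives

$$\mathbb E_\nu\langle v,z\rangle^j=(j-1)\,\mathbb E_\nu\langle v,z\rangle^{j-2}+\sum_k\mathbb E_\nu\big[c_k\langle v,z\rangle^{j-1}\langle Q_k^\top Q_kv,z\rangle\big].$$

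Put $\nu_j=\sup_{|v|=1}\mathbb E_\nu\langle v,z\rangle^j$, which is finite. By Hölder's inequality, the last sum is at most $2\nu_j\sum_k\|Q_k\|_{\rm op}^2$ in absolute value. Moreover,

$$\sum_k\|Q_k\|_{\rm op}^2=O(\Lambda^3\eta^2)=O(\Lambda^{-5}).$$

Induction gives $\nu_j=O(1)$ for even $j\le16$, and $\mathbb E_\nu\langle v,z\rangle^2=1+O(\Lambda^{-5})$.

It remains to pass to the independent columns $X_a$, uniformly in $\pi$ and $v$. For $j\in\{0,2,16\}$ consider the functions

$$\pi(z)\langle v,z\rangle^j\,\mathbf 1\{|z|^2\le2n\}.$$

They are bounded by $d^{o(1)}(2n)^{j/2}$ and are $d$-Lipschitz in the parameters $(v,Q_1,\dots,Q_t)$. A $d^{-3}$-net of the parameters has logarithmic cardinality $O(n^2\log^2d)$. By Hoeffding's inequality, with probability $1-o(1)$ all their averages over $a\in N$ are within $n^{1+j/2}d^{-1/2+o(1)}$ of their means.

On the event of Lemma 1(a), the indicator does not affect the averages. It changes the means by at most $1/d$. Since $n\le d^{1/20}$, the errors after division by $\mathbb E\pi\ge d^{-o(1)}$ are $o(\Lambda^{-4})$ for $j\le2$ and $o(1)$ for $j=16$. Taking ratios proves the lemma. ∎

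## Appendix B. Proofs of Propositions 1 and 2

For $A\subseteq[d]$ let $K^A_{ij}=\prod_{a\in A}(1+g_aX_{ia}X_{ja})$. The kernel matrix is $K=K^S\circ K^N$. The matrix $H$ of Proposition 2 equals

$$H=K-K^S=K^S\circ(K^N-\mathbf 1\mathbf 1^\top).$$

Since $f_T=g_T\langle\beta,X_T\rangle$, we have $h(X)=K^S\beta$. The interpolation condition therefore reads

$$\rho(X)=H\beta . \tag{12}$$

By Lemma 1(a), the entries of $K^A$ for $A\subseteq S$ are $\tilde O(1)$, and $|\rho(x^{(i)})|\lesssim\|\rho\|$.

**Proof of Proposition 1.** Put $\mu=e^b$. Since $b=B-O(1)$, the ratio $n/\mu$ lies between $\Lambda$ and $O(\Lambda)$.

*The dual coefficients.* By Lemmas 1 and 2, $\sum_{a\in N}(g_aX_{ia}X_{ja})^2\le d^{-0.9}$. Taking logarithms gives $K^N_{ij}=e^{P_{ij}}(1+O(d^{-0.9}))$. By (4),

$$H_{ii}=\frac{\mu\,(1+\tilde O(\Lambda^{-4}))}{w(x^{(i)})},\qquad |K^N_{ij}-1|=O(|P_{ij}|+d^{-0.9})\quad(i\ne j).$$

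Also $\sum_{i\ne j}P_{ij}^2\le n\|P-bI\|_{\rm op}^2$. So the off-diagonal part of $K^N-\mathbf 1\mathbf 1^\top$ has Frobenius norm $\tilde O(\sqrt n\,\Lambda^{-4})$. The same holds for the off-diagonal part $H^\circ$ of $H$.

Since $w\le1$ and $\mu\gg\sqrt n$, we get $H\succeq\frac\mu2I$. By (12), $\rho=0$ would force $\beta=0$ and $y=0$, which is impossible. It also follows that

$$|\beta|\lesssim\Lambda\|\rho\|/\sqrt n,\qquad |H^\circ\beta|\lesssim\Lambda^{-3}\|\rho\| .$$

Reading (12) row by row now gives

$$H_{ii}\beta_i=\rho(x^{(i)})+\tilde O(\Lambda^{-3}\|\rho\|),\qquad \mu\beta_i=(w\rho)(x^{(i)})+\tilde O(\Lambda^{-3}\|\rho\|). \tag{13}$$

The weight $w$ is even in each variable, so $\mathbb E[wx_Tx_{T'}]=0$ for $T\ne T'$. By (13) and Lemma 1, for $T\subseteq S$ and $c\in N$,

$$\langle\beta,X_T\rangle=\frac n\mu\,\mathbb E[wx_T^2]\,\rho_T+\tilde O(\Lambda^{-2}\|\rho\|),\qquad \langle\beta,X_T\circ X_c\rangle=\tilde O(\Lambda^{-2}\|\rho\|). \tag{14}$$

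*Part (i).* By (14),

$$h_T=\lambda_T\rho_T+\tilde O(g_T\Lambda^{-2}\|\rho\|).$$

Since $f_T^\sharp=h_T+\rho_T$ and $\lambda_T\ge0$, we obtain $\|\rho\|\le1+o(1)$, and then (i).

*Part (ii).* For $a\in S$,

$$\partial_a(f-h)(x^{(i)})=g_a\sum_j\beta_jX_{ja}K^{S\setminus a}_{ij}(K^N_{ij}-1).$$

The term $j=i$ equals $H_{ii}\beta_i\,g_aX_{ia}/(1+g_aX_{ia}^2)$. By the Frobenius bound above, the other terms sum to $\tilde O(g_a\Lambda^{-3})$. Combining this with (13) and the formula for $h_T$ gives

$$\partial_af(x^{(i)})=F_a(x^{(i)})+\tilde O(g_a\Lambda^{-2}).$$

The function $(F_a/g_a)^2$ is a combination of $O(1)$ functions from Lemma 1(b), with coefficients $O(\Lambda^2)$. Its sample average and its mean therefore differ by $\tilde O(\Lambda^2\eta)=o(1)$. This proves (ii).

*Part (iii).* Put $Q=K\,\mathrm{diag}(\beta)/(\sqrt n\|\rho\|)$. The absolute row sums of $K$ are $\tilde O(n)$, and (13) gives $|\beta_j|\lesssim\Lambda\|\rho\|/n$. Hence $\|Q\|_{\rm op}\lesssim\Lambda/\sqrt n$, which implies the stated bound. For $c\in N$,

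$$\partial_cf(x^{(i)})=g_c\sum_j\frac{K_{ij}\beta_jX_{jc}}{1+g_cX_{ic}X_{jc}} .$$

The denominators are $1+O(d^{-0.9})$. The same two bounds therefore give

$$D_c=g_c\|\rho\|\big(|QX_c|+O(d^{-1/2})\big).$$

To estimate $|QX_c|$, apply $K=K^S+H^\circ+\mathrm{diag}(H)$ to the vector $\beta\circ X_c$.

- The first term is $\sum_{T\subseteq S}g_T\langle\beta,X_T\circ X_c\rangle X_T$. By (14), its entries are $\tilde O(\Lambda^{-2}\|\rho\|)$.
- The second term has Euclidean norm $\tilde O(\Lambda^{-3}\|\rho\|)$.
- By (13), the third term has entries $\big(\rho(x^{(i)})+\tilde O(\Lambda^{-3}\|\rho\|)\big)X_{ic}$.

Lemma 1(b) gives $\mathbb E_n[\rho^2x_c^2]=(1+\tilde O(\eta))\|\rho\|^2$. Therefore $|QX_c|=1+\tilde O(\Lambda^{-2})$. In particular $|QX_c|=\chi(|QX_c|)$, which proves (iii). ∎

**Proof of Proposition 2.** We use Schur's theorem [18, Chapter 5]: if $A,A'\succeq0$, then $A\circ A'\succeq0$ and $\|A\circ A'\|_{\rm op}\le\max_iA_{ii}\cdot\|A'\|_{\rm op}$.

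*Part (i).* Expanding the entrywise power $P^{\circ j}$ shows that $H_j\preceq K^S\circ P^{\circ j}/j!$. Schur's theorem gives the bound on $\|H_j\|_{\rm op}$. The bound on $\zeta$ follows from $\zeta^2\le2\|H\|_{\rm op}/n$. Since $H_0=K^S$, we also obtain

$$\|H\|_{\rm op}+\sum_{j\ge1}j\|H_{j-1}\|_{\rm op}\lesssim n . \tag{15}$$

*The size of $\rho$ and $f-h$.* Let $\tau^2=\|f-h\|_g^2=\beta^\top H\beta$. By (12) and Cauchy–Schwarz,

$$n\|\rho\|_n^2=\rho(X)^\top H\beta\le\zeta n\|\rho\|\tau .$$

So $\|\rho\|\le2\zeta\tau$. Since $f^\sharp$ interpolates the data, $\|h\|_g\le\|f\|_g\le\|f^\sharp\|_g=O(1)$. By (12) again,

$$\tau^2=\langle\beta,\rho(X)\rangle=\sum_{T\subseteq S}\frac{h_T\rho_T}{g_T}\le\|h\|_g\|\rho\|_g=O(\|\rho\|).$$

Together these give $\tau=O(\zeta)$ and $\|\rho\|=O(\zeta^2)$.

*Part (ii).* Say that a monomial $x_T$ has level $|T\cap N|$, and let $f^{[j]}$ be the level-$j$ part of $f$. Any polynomial $q$ of level $j$ satisfies $|q(X)|^2\le\|H_j\|_{\rm op}\|q\|_g^2$. For $a\in N$, the derivative $\partial_af^{[j]}$ has level $j-1$. By the triangle inequality and Cauchy–Schwarz,

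$$nD_a^2\le\Big(\sum_{j\ge1}j\|H_{j-1}\|_{\rm op}\Big)\sum_{j\ge1}\frac{\|\partial_af^{[j]}\|_g^2}{j}.$$

Since $\sum_{a\in N}\|\partial_af^{[j]}\|_g^2/g_a=j\|f^{[j]}\|_g^2$, the bound (15) gives $\sum_{a\in N}D_a^2/g_a\lesssim\tau^2$.

For $a\in S$, the polynomial $\partial_a(f-h)$ has only positive levels, and its squared $g$-norm is at most $B\tau^2$. By (15), $\|\partial_a(f-h)\|_n\lesssim\tau$. Also $\|\partial_a\rho\|_n=O(\|\rho\|)\lesssim\zeta$. This proves (ii).

*Part (iii).* If $b\le1$, then $g_T\le B^sb$ for every $T\not\subseteq S$. So $\|f-h\|^2\le B^sb\,\tau^2$. Combine this with $\|\rho\|=O(\zeta^2)$. ∎

## Appendix C. Proof of Theorem 2

Let $V$ be a subspace of dimension $r$. Choose orthonormal coordinates $x=(u,\xi)$ adapted to $V\oplus V^\perp$, and write $(u_i,\xi_i)$ for the sample points. Let $\mathcal T$ be the space of polynomials of degree at most $p$ that are affine in $\xi$. Call a batch *good* for $V$ if:

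- **(G1)** $|u_i|\le\log d$, $|x^{(i)}|^2\le2d$ and $\|X\|_{\rm op}\le2\sqrt n$.
- **(G2)** The Gram matrix of $\Psi_i=\xi_i\xi_i^\top-I$ has all its eigenvalues in $[d^2/2,2d^2]$.
- **(G3)** $\frac12\|q\|\le\|q\|_n\le2\|q\|$ for all $q\in\mathcal T$.

Estimates such as (G2) are familiar from ellipsoid fitting [19]. In our range of $n$, a fourth moment suffices.

**Lemma 3.** *Fix $V$. With probability $1-O(d^{-1/4})$, a batch is good for every $V'$ with $\|\Pi_{V'}-\Pi_V\|_{\rm op}\le d^{-4}$.*

**Proof.** We first treat $V$ itself. Condition (G1) is standard.

For (G3), an orthonormal basis of $\mathcal T$ consists of normalized Hermite polynomials in $u$, each multiplied by $1$ or by a coordinate of $\xi$. The resulting feature vector has squared norm $\tilde O(d)$ with probability $1-d^{-10}$. By (11), its sample covariance is $I+o(1)$ when $C$ is large.

For (G2), the diagonal entries of the Gram matrix are $(1+o(1))d^2$ with probability $1-O(1/d)$. Let $G$ be its off-diagonal part. The matrix $\Psi_i$ is centered, and its covariance operator is twice the identity on symmetric matrices. So each term of $\mathbb E\operatorname{tr}G^4$ with four distinct indices is $O(d^2)$, and $\mathbb EG_{12}^2=O(d^2)$.

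Gaussian hypercontractivity states that $\mathbb Eq^4\le9^k(\mathbb Eq^2)^2$ for polynomials of degree $k$. With Hölder's inequality, it bounds each of the $O(n^3)$ other terms by $\mathbb EG_{12}^4=O(d^4)$. Hence

$$\mathbb E\operatorname{tr}G^4=O(n^4d^2+n^3d^4)=O(d^{8-1/4}).$$

By Markov's inequality, $\|G\|_{\rm op}\le d^2/4$ with probability $1-O(d^{-1/4})$.

All three conditions thus hold for $V$ with a constant factor to spare. Coordinates for $V'$ are obtained by a rotation within $O(d^{-4})$ of the identity. This moves each $u_i$, each $\Psi_i$ and each feature vector by $\tilde O(d^{-3})$, so the conditions persist. ∎

**Lemma 4.** *Suppose that the batch is good for $V$. Let $f$ be the interpolant for $M=\Pi_V+\epsilon(I-\Pi_V)$, where $0<\epsilon\le d^{-p/2}$. Let $R$ be the part of $f^\sharp$ of degree at least two in $\xi$, and put*

$$e=\|R\|+\max_i\big(|R(x^{(i)})|+|\nabla R(x^{(i)})|\big)+d^{p/2}\epsilon .$$

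*Then $\|f-f^\sharp\|+\|\nabla(f-f^\sharp)\|_n\lesssim e$.*

**Proof.** For a polynomial $q$ of degree at most $p$, let $q_j$ be its part of degree $j$ in $\xi$. Let $[q]$ be the Euclidean norm of its monomial coefficients. By the multinomial theorem, the squared kernel norm of $q$ equals $\sum_j\epsilon^{-2j}[q_j]^2$ up to factors depending only on $p$. For $\epsilon=1$ the kernel norm is rotation invariant, so $[f^\sharp]=O(1)$.

By (G2), there is a symmetric matrix $A$ with $\langle A,\Psi_i\rangle=R(x^{(i)})$ for all $i$ and $\|A\|_F\le2e\sqrt n/d$. The polynomial

$$f^\sharp_0+f^\sharp_1+\xi^\top A\xi-\operatorname{tr}A$$

interpolates the data and has kernel norm $O(\epsilon^{-1}+\epsilon^{-2}\|A\|_F)$. The norm of $f$ is no larger. Since $\epsilon\le e\sqrt n/d$ and $\sqrt n\le d$, we obtain

$$[f_2]=O(e\sqrt n/d),\qquad [f_{\ge3}]=O(\epsilon e).$$

The $L^2$ norm of $f_{\ge3}$, and its values and gradients on the sample, are $O(d^{p/2}[f_{\ge3}])=O(e)$.

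Write $f_2=\sum_\gamma u^\gamma\,\xi^\top A_\gamma\xi$, a sum of $O(1)$ terms with symmetric $A_\gamma$. Center it by setting

$$\tilde f=\sum_\gamma u^\gamma\langle A_\gamma,\xi\xi^\top-I\rangle .$$

By (G1) and (G2), $\|\tilde f\|_n+\|\nabla_u\tilde f\|_n\lesssim(d/\sqrt n)[f_2]\lesssim e$. By (G1) and the variance formula for quadratic forms, $\|\nabla_\xi\tilde f\|_n+\|\tilde f\|\lesssim[f_2]\lesssim e$.

The remaining polynomial

$$q=f-f^\sharp-\tilde f-f_{\ge3}+R$$

lies in $\mathcal T$. Since $f=f^\sharp$ on the sample, $\|q\|_n\lesssim e$. By (G3), $\|q\|\lesssim e$. The components of $\nabla_uq$ lie in $\mathcal T$ and have norm $O(\|q\|)$. Expanding in the basis from Lemma 3 shows that $|\nabla_\xi q|\lesssim\|q\|$ on the sample. Thus $\|\nabla q\|_n\lesssim e$. Adding the bounds for $q$, $\tilde f$, $f_{\ge3}$ and $R$ proves the lemma. ∎

**Proof of Theorem 2.** Put $\delta_t=\|\Pi_{V_t}-\Pi_U\|_{\rm op}$. We use the Davis–Kahan theorem in the following form. Suppose that a group of eigenvalues of a symmetric matrix is separated from the rest by a gap $c$. A symmetric perturbation of norm $\theta\le c/4$ then moves its spectral projection by $O(\theta/c)$, with a constant depending only on the size of the group.

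Since $\Sigma_F$ is invertible, Proposition 3 gives $\delta_1\lesssim\sqrt{d/n}$.

The matrix $\mathbb E\nabla F\nabla F^\top$ is positive definite, because $\partial_vF=0$ would imply $\Sigma_Fv=0$. By Chebyshev's inequality, with probability $1-o(1)$ every batch satisfies

$$\mathrm{AGOP}(f^\sharp)=U\big(\mathbb E\nabla F\nabla F^\top+o(1)\big)U^\top .$$

Whenever the batch at time $t\ge1$ is good for $V_t$, Lemma 4 and the Davis–Kahan theorem therefore give

$$\max\{\delta_{t+1},\|f_t-f^\sharp\|\}\lesssim e .$$

We now bound $e$. Put $z=U^\top(I-\Pi_{V_t})x$, a linear function of $\xi$ with operator norm at most $\delta_t$. The polynomial $R$ consists of the terms of order at least two in the Taylor expansion of $F(U^\top\Pi_{V_t}x+z)$ in $z$. Hence $\|R\|=O(\delta_t^2)$. On a good batch with $|z_i|\lesssim1$,

$$|R(x^{(i)})|+|\nabla R(x^{(i)})|\lesssim|z_i|^2+\delta_t|z_i| .$$

For $1\le t\le J$, the batch is independent of $V_t$. By Lemma 3 and a union bound, with probability $1-o(1)$ all these batches are good and satisfy $|z_i|\lesssim\delta_t$.

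For $t\ge J$, apply Lemma 3 to $U$ and the last batch. With probability $1-o(1)$, this batch is good for every subspace within $d^{-4}$ of $U$. Moreover $|z_i|\le\delta_t\sqrt{2d}$.

Thus, for some $L=(\log d)^{O(1)}\ge1$ that does not depend on $C$,

$$\max\{\delta_{t+1},\|f_t-f^\sharp\|\}\le\begin{cases}L(\delta_t^2+d^{p/2}\epsilon_t),&1\le t\le J,\\ L(d\,\delta_t^2+d^{p/2}\epsilon_t),&t\ge J\text{ and }\delta_t\le d^{-4}.\end{cases}$$

Choose $C$ so that $\delta_1\le1/(8L)$. By induction, the first line is at most $2^{-2^{t+1}}/(2L)$ for $1\le t\le J$. Since $2^{J-1}\ge4\log_2d$, this gives $\delta_J\le d^{-4}2^{-2^{J-1}}$. By a second induction, the second line applies at every $t\ge J$ and is at most $d^{-4}2^{-2^t}$. In both ranges $\|f_t-f^\sharp\|\le2^{-2^t}$. ∎
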